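\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\SL}{\operatorname{SL}}

\title{Symmetry in probability:\\ Groups of nearly linear order
that satisfy\\ a finite de Finetti theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gavalakis and Kontoyiannis showed that the first $k$ of $n$ exchangeable,
finite-valued random variables are close in relative entropy to a mixture
of product distributions, the mixing measure being the law of the empirical
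measure of all $n$ variables. The optimal rate is now known. We ask instead
how far the hypothesis can be weakened: how many of the $n!$ symmetries are
needed? For infinitely many $n$ we construct permutation groups of nearly
linear order such that invariance under the group implies the same
conclusion for the first $k$ coordinates. For a fixed alphabet and fixed
$k\geq2$, the error can be made to vanish with groups of order at most
$w(n)n$, for any $w(n)\to\infty$, but not with groups of order $O(n)$.
For any $\gamma>0$, groups of order at most $n^{1+\gamma}$ can reach $k$ of
order $\log n/\log\log n$, while no groups of polynomial order go beyond
$k=O(\log n)$. Once $k\geq(\log_2n+2)^2$, an error of at most $1/4$ forces
a large alternating composition factor. The upper bound comes from the
chain rule for relative entropy and an estimate of the angles between
subgroups of a matrix group of dimension $O(\log k)$.
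\end{abstract}

\section{Symmetry and information in probability}

De Finetti's theorem~\cite{definetti} turns an assumption of symmetry into
a conclusion of conditional independence. Its finite versions make this
quantitative, and over the past five decades the error in the conclusion
has been determined with great precision. The cost of the assumption is
less well understood. An exchangeable vector of length $n$ is invariant
under $n!$ permutations, although the conclusion involves only $k$ of its
coordinates and its empirical measure.

This section reviews the relevant earlier work and the origins of the tools
we use. Section~\ref{sec:main} contains the results and their proofs.
Logarithms are natural unless a base is shown, and $H$, $I$ and $D$ denote
entropy, mutual information and relative entropy.

\smallskip
\noindent
{\bf Finite de Finetti bounds. }
Let $X_1^n=(X_1,\ldots,X_n)$ take values in $A^n$, where $A$ is an alphabet
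of $m\geq2$ letters. Write $P_k$ for the law of $X_1^k$, and $\mu$ for the
law of the type (or empirical measure) $\hat P_{X_1^n}$. Let
$M_{\mu,k}=\int Q^k\,d\mu(Q)$ be the corresponding mixture of product
distributions.

In 1980, Diaconis and Freedman~\cite{DF} proved that, for exchangeable
$X_1^n$, the total variation distance between $P_k$ and $M_{\mu,k}$ is
$O(mk/n)$. Information-theoretic proofs of bounds in relative entropy were
given by Gavalakis and Kontoyiannis, for binary alphabets in
2021~\cite{GK21} and for all finite alphabets in 2022~\cite{GK22}. The
latter paper is our starting point. It analyses a randomly permuted string
by the method of types, and obtains a bound which is $O(n^{-1/4}\log n)$
for fixed $k$ and which can vanish only when $k=O(\log n)$. Further bounds
appeared in~\cite{BGK,GJK}. In 2024, Johnson et al.~\cite{JGK} observed
that a sampling inequality of Stam~\cite{stam} gives
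\begin{equation}
D(P_k\|M_{\mu,k})\leq\frac{(m-1)k(k-1)}{2(n-1)(n-k+1)},
\label{eq:stam}
\end{equation}
which has the optimal order in $k$ and $n$ when $k=o(n)$. All these results
assume full exchangeability.

\smallskip
\noindent
{\bf Fewer symmetries. }
For infinite sequences, weaker hypotheses have been studied since
Ryll-Nardzewski's work in 1957~\cite{RN}. In 2020, Jahel and
Tsankov~\cite{JT} proved de Finetti's theorem for processes invariant under
the automorphism groups of a wide class of countable structures, and
extensions were found by Tsankov~\cite{tsankov} and by Barritault et
al.~\cite{BJJ}. The groups in those theorems are large, in that fixing
finitely many indices leaves every other index with an infinite orbit.
In the examples below, once a single index is fixed, the number of
remaining symmetries can stay bounded as $n$ grows.

\smallskip
\noindent
{\bf Angles between subgroups. }
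In 2002, Dymara and Januszkiewicz~\cite{DJ} showed how a spectral gap for a
group can be deduced from the angles between the fixed spaces of its
subgroups. Ershov and Jaikin-Zapirain~\cite{EJ} developed this method in
2010 for groups of elementary matrices. Our Lemma~\ref{lem:angle} is a
special case of their estimates for nilpotent groups. Our
Lemma~\ref{lem:gap} is a variant of the spectral gap criterion, proved with
an operator inequality of Fannes et al.~\cite{FNW}. We include short proofs
of both.

In 2018, Kaufman and Oppenheim~\cite{KO} used cosets of groups of matrices
with entries of bounded degree to build symmetric high-dimensional
expanders, and we borrow that device. For fixed $k$, the existence
statement in Corollary~\ref{cor}(i) should also be obtainable from their
complexes and the mixing lemma of Dikstein and Dinur~\cite{DD}. However,
their faces with $k$ vertices require $k\times k$ matrices, which restricts
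$k$ to $O(\sqrt{\log n})$. The main new ingredient here is a configuration
of $k$ conjugate subgroups in dimension $O(\log k)$.

\smallskip
\noindent
{\bf Further connections. }
We prove approximate independence by repeatedly cutting a family of random
variables in two. This follows the analysis of the pseudorandom generator
of Impagliazzo et al.~\cite{INW}; here every cut has to be realised within
a single group action. Each cut is controlled by a maximal correlation, a
classical tool for which we refer to Witsenhausen~\cite{wits}. One of our
lower bounds adapts a Gaussian construction of large cuts in graphs due to
Carlson et al.~\cite{CKL}. The others rest on the method of
types~\cite{CK} and, in one case, on Mar\'oti's theorem on primitive
groups~\cite{maroti}.

\section{A finite de Finetti theorem with few symmetries}
\label{sec:main}

Let $G$ be a subgroup of the symmetric group $\Sym(n)$; we call $n$ its
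\emph{degree}. A random vector $X_1^n$ is \emph{$G$-invariant} if
$(X_{g(1)},\ldots,X_{g(n)})$ has the same law as $X_1^n$ for each $g\in G$.
Define
$$
\epsilon_m(G,k):=\sup D(P_k\|M_{\mu,k}),
$$
where the supremum is over all $G$-invariant $X_1^n$ on an alphabet of
$m$ letters, and $\mu$ is always the law of $\hat P_{X_1^n}$. Thus the
theorem of~\cite{GK22} and inequality~\eqref{eq:stam} are upper bounds on
$\epsilon_m(\Sym(n),k)$. Note that $\epsilon_m(G,k)$ is nondecreasing in
$m$ and, by data processing, in $k$.

\begin{theorem}[Finite de Finetti theorem with few symmetries]
\label{thm:upper}
Let $k\geq2$, and set $\ell=\lceil\log_2k\rceil$ and $d=3\ell+2$. For every
prime $p\geq37$ and every integer $r\geq3$, there is a transitive group $G$
of some degree $n$, with
$$
p^{rd^2/2}\leq n\leq p^{rd^2}
\qquad\mbox{and}\qquad
|G|\leq p^{d^2}n\leq n^{1+2/r},
$$
such that, for all $m\geq2$,
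\begin{equation}
\epsilon_m(G,k)\leq\frac{6k\,m^{\lceil k/\ell\rceil}}{p}.
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $G$ be any subgroup of $\Sym(n)$, let $m\geq2$ and $2\leq k\leq n$.
\begin{enumerate}
\item[(a)] If $|G|\leq n^{5/3}/26$, then
$\epsilon_m(G,k)\geq\min\{\log2,\ n/(32|G|)\}$.
\item[(b)] We always have $\epsilon_m(G,k)\geq k\log m-(m-1)-\log|G|$.
\item[(c)] If $k\geq(\log_2n+2)^2$ and $\epsilon_m(G,k)\leq1/4$, then $G$
has an alternating composition factor $\Alt(a)$ with
$a\geq(k-1)/\log_2n$, and
$$
|G|\geq\Big(\frac{k-1}{e\log_2n}\Big)^{k-1}.
$$
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor}
Fix $m\geq2$, and consider sequences of groups $G$ with degrees
$n\to\infty$.
\begin{enumerate}
\item[(i)] Fix $k\geq2$. For any function $w(n)\to\infty$ there is a
sequence with $|G|\leq w(n)n$ and $\epsilon_m(G,k)\to0$. There is no
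sequence with $|G|=O(n)$ and $\epsilon_m(G,k)\to0$.
\item[(ii)] Fix $\gamma>0$. There are $c=c(m,\gamma)>0$ and a sequence of
pairs $(G,k)$ with
$$
|G|\leq n^{1+\gamma},\qquad k\geq\frac{c\log n}{\log\log n},
\qquad\epsilon_m(G,k)\to0.
$$
Every sequence with $|G|\leq n^{1+\gamma}$ and $\epsilon_m(G,k)\to0$ has
$k\leq(1+\gamma)\log_mn+O(1)$.
\end{enumerate}
\end{corollary}

\noindent
We make a few comments on the scope of these results.
\begin{enumerate}
\item
The identification of the mixing measure in~\cite{GK22} is what gives the
question its content. If any mixing measure were allowed, we could permute
the first $a$ coordinates, for some $a$ much larger than $k$, and ignore
the rest. In Theorem~\ref{thm:upper}, the first $k$ coordinates behave like
a random sample from the \emph{entire} string, although at most $p^{d^2}$
symmetries fix any one coordinate, however large $r$ and $n$ are.
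\item
Theorem~\ref{thm:upper} concerns particular degrees $n$, and the first $k$
coordinates in a particular labelling. It applies equally to their images
under $G$, but we make no claim about other sets of $k$ coordinates.
\item
Corollary~\ref{cor}(i) is sharp, while part~(ii) leaves a gap of a factor
$\log\log n$. Up to that factor, the logarithmic range of $k$ that appears
in~\cite{GK22} is the range in which polynomially many symmetries can
suffice. The wider range in~\eqref{eq:stam} is much more expensive.
Indeed, fix $m$ and $0<\gamma<1$, let $n$ be a large power of~2, and let
$n^\gamma\leq k\leq n/(16m)$. Then the least order of a group with
$\epsilon_m(G,k)\leq1/4$ is $n^{\Theta(k)}$. This follows from
Theorem~\ref{thm:lower}(c) and Proposition~\ref{prop:wreath} below, with
$a$ the power of~2 in $[8mk,16mk)$.
\item
For fixed $k,m,r$ and $p\to\infty$, the bound~\eqref{eq:upper} is
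$O(n^{-1/(rd^2)})$, so the error still decays polynomially. By
Theorem~\ref{thm:lower}(a), groups of order at most $n^{1+\gamma}$ with
$0<\gamma<2/3$ cannot have error $o(n^{-\gamma})$. We do not determine the
best exponent.
\item
Theorem~\ref{thm:lower}(c) depends, through~\cite{maroti}, on the
classification of finite simple groups. The rest of the two theorems and
the corollary are proved by elementary arguments.
\end{enumerate}

\noindent
{\sc Outline of the construction. }
The following steps are motivation only; the proof is given in
Section~\ref{sec:upper}.

{\em Step 1}: By convexity, it is enough to consider a fixed string
permuted by a uniformly random $g\in G$. If $G$ is transitive, each
coordinate then has exactly the right distribution, and only approximate
independence has to be proved.

{\em Step 2}: Suppose one set of coordinates is fixed by a subgroup $K$,
and another by a subgroup $K'$. The letters seen on them are functions of
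the cosets $gK$ and $gK'$. If these cosets have small maximal correlation,
and one of the two sets is not too large, then the two collections of
letters have small mutual information.

{\em Step 3}: We need $k$ coordinates that can be split in this way again
and again. Take a basis $v_1,\ldots,v_d$ of a vector space, and consider
the exponentially many subspaces spanned by its subsets. Those containing
$v_j$ are fixed when multiples of $v_j$ are added to the other basis
vectors. The remaining ones are fixed when multiples of the other basis
vectors are added to $v_j$. Each index $j$ therefore supplies a split.

{\em Step 4}: The stabiliser of a subspace is too large for our purposes.
So we work over a large field $\F_p(\tau)$, and keep only those
stabilising matrices whose diagonal blocks have entries in $\F_p$ and whose
off-diagonal block has entries in $\F_p+\F_p\tau$. The size of this
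subgroup does not depend on the degree of $\tau$, and it turns out that the
correlations remain small.

\subsection{Proof of the upper bound}
\label{sec:upper}

Let $\Gamma$ be a finite group, and let $L^2(\Gamma)$ be the space of
complex functions on $\Gamma$ under the uniform distribution. The operators
$(T_uf)(g)=f(gu)$ form a unitary representation of $\Gamma$. For a subgroup
$U$, the operator $\Pi_U=|U|^{-1}\sum_{u\in U}T_u$ is the orthogonal
projection onto the $U$-invariant functions. Equivalently, it is the
conditional expectation given the coset $gU$.

Call two subgroups $U,V$ a \emph{Heisenberg pair} if their orders are
powers of $p$, and every commutator $[u,v]=u^{-1}v^{-1}uv$, with $u\in U$
and $v\in V$, commutes with all elements of $U$ and of $V$.

\begin{lemma}
\label{lem:angle}
If $U,V$ are a Heisenberg pair and $K=\langle U,V\rangle$, then
$\|\Pi_V\Pi_U-\Pi_K\|\leq p^{-1/2}$.
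\end{lemma}

\begin{proof}
The commutators $[u,v]$ generate a central subgroup $Z$ of $K$. So
$L^2(\Gamma)$ is an orthogonal sum of $K$-invariant subspaces, on each of
which $Z$ acts by a character $\psi$. We treat them separately.

If $\psi$ is trivial, then $T_u$ and $T_v$ commute for all $u\in U$ and
$v\in V$, and $\Pi_V\Pi_U=\Pi_K$.

If $\psi$ is nontrivial, then $\Pi_K=0$ on the subspace. Since $Z$ is
central, each map $v\mapsto[u,v]$ is a homomorphism, and hence
$$
V_0=\{v\in V:\ \psi([u,v])=1\mbox{ for all }u\in U\}
$$
is a subgroup of $V$. It is proper because $\psi$ is nontrivial, so its
index is at least $p$. Let $f$ be a $U$-invariant function in the subspace.
From $uv=vu[u,v]$ we get $T_uT_vf=\psi([u,v])T_vf$. If $v\notin V_0$, then
$f$ and $T_vf$ are eigenvectors of some $T_u$ with different eigenvalues,
and so they are orthogonal. Therefore,
$$
\|\Pi_Vf\|^2=\langle\Pi_Vf,f\rangle
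=\frac1{|V|}\sum_{v\in V_0}\langle T_vf,f\rangle\leq\frac{\|f\|^2}{p},
$$
which proves the bound on this subspace.
\end{proof}

The next lemma converts these pairwise estimates into a bound on a maximal
correlation which does not depend on the size of $\Gamma$.

\begin{lemma}
\label{lem:gap}
Let $p\geq37$. Suppose that $U_1,U_2,U_3,U_4$ generate $\Gamma$, and that
any two of them are a Heisenberg pair. If $f$ is invariant under $U_1$,
$U_2$ and $U_3$, then
$$
\Var(\Pi_{U_4}f)\leq\frac6p\Var(f).
$$
\end{lemma}

\begin{proof}
Write $\theta=p^{-1/2}<1/6$, $\Pi_i=\Pi_{U_i}$ and
$R_i=\mathrm{Id}-\Pi_i$. We first check that, for $i\neq j$,
\begin{equation}
R_iR_j+R_jR_i\geq-\theta(R_i+R_j).
\label{eq:FNW}
\end{equation}
By Jordan's decomposition for two orthogonal projections, $L^2(\Gamma)$ is
an orthogonal sum of subspaces invariant under $\Pi_i$ and $\Pi_j$, each of
which is either a line, or a plane in which $\Pi_i$ and $\Pi_j$ project
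onto two distinct lines. On a subspace of the first kind, the left side
of~\eqref{eq:FNW} is nonnegative. On one of the second kind,
Lemma~\ref{lem:angle} shows that the cosine $c\geq0$ of the angle between
the two lines is at most $\theta$. There $R_i+R_j$ has eigenvalues
$1\pm c$, so $(R_i+R_j)^2\geq(1-\theta)(R_i+R_j)$, which
is~\eqref{eq:FNW}.

Let $L=R_1+R_2+R_3+R_4$. Summing~\eqref{eq:FNW} over all pairs gives
$L^2\geq(1-3\theta)L\geq L/2$, so every nonzero eigenvalue of $L$ is at
least $1/2$. Since the $U_i$ generate $\Gamma$, the kernel of $L$ consists
of the constants.

We may assume that $f$ has mean zero, and then so does $h=\Pi_4f$. We have
$R_4h=0$, while for $i\leq3$,
$$
R_ih=R_i\Pi_4\Pi_if
=R_i\big(\Pi_4\Pi_i-\Pi_{\langle U_i,U_4\rangle}\big)f,
$$
so that $\|R_ih\|\leq\theta\|f\|$ by Lemma~\ref{lem:angle}. Hence
$$
\tfrac12\|h\|^2\leq\langle Lh,h\rangle=\sum_{i=1}^4\|R_ih\|^2
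\leq3\theta^2\|f\|^2,
$$
as claimed.
\end{proof}

\noindent
{\bf The group. }
Let $\F$ be the field with $p^r$ elements, choose $\tau$ with
$\F=\F_p(\tau)$, and put $\Lambda=\F_p+\F_p\tau$. Take $\Gamma=\SL_d(\F)$,
with rows and columns indexed by $\{0,\infty\}\cup B$, where $|B|=3\ell$.
For $S\subseteq B$, divide the indices into $S^+=S\cup\{0\}$ and
$S^-=(B\setminus S)\cup\{\infty\}$. Let $H_S$ be the set of matrices in
$\Gamma$ which, relative to $(S^+,S^-)$, have the block form
$$
\begin{pmatrix}C_1&C\\0&C_2\end{pmatrix},
\qquad
\mbox{$C_1,C_2$ with entries in $\F_p$,\quad $C$ with entries in $\Lambda$.}
$$
As $\Lambda$ is a vector space over $\F_p$, the set $H_S$ is closed under
multiplication, and so it is a subgroup. Counting entries gives
\begin{equation}
|H_S|\leq p^{|S^+|^2+|S^-|^2+2|S^+||S^-|}=p^{d^2}.
\label{eq:Hsize}
\end{equation}

\begin{lemma}
\label{lem:four}
For each $j\in B$ there are subgroups $U_1,\ldots,U_4$ satisfying the
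hypotheses of Lemma~\ref{lem:gap}, such that $U_1,U_2,U_3\subseteq H_S$
whenever $j\in S$, and $U_4\subseteq H_S$ whenever $j\notin S$.
\end{lemma}

\begin{proof}
Write $e_{ab}$ for the matrix units, and $B'=B\setminus\{j\}$. Consider the
additive groups
$$
N_1=\Lambda e_{0\infty}+\sum_{i\in B'}\F_pe_{0i},\qquad
N_2=\sum_{i\in B'}\F_pe_{i\infty},\qquad
N_3=\F_pe_{j0},\qquad
N_4=\F_pe_{\infty j}.
$$
Each satisfies $N_aN_a=0$, so $U_a=\mathrm{Id}+N_a$ is a subgroup of
$\Gamma$ whose order is a power of $p$. Since $0\in S^+$ and
$\infty\in S^-$, both $U_1$ and $U_2$ lie in every $H_S$. Also,
$U_3\subseteq H_S$ if $j\in S$, and $U_4\subseteq H_S$ if $j\notin S$.

Comparing row and column indices shows that
$$
N_2N_1=N_1N_3=N_4N_1=N_2N_3=N_4N_2=N_3N_4=0.
$$
So each of the six pairs can be ordered as $(a,b)$ with $N_bN_a=0$. For
$x\in N_a$ and $y\in N_b$ we then have
$[\mathrm{Id}+x,\mathrm{Id}+y]=\mathrm{Id}+xy$. The matrix $xy$ is
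annihilated on both sides by $N_a$ and by $N_b$, so this commutator
commutes with $U_a$ and $U_b$. Thus every pair is a Heisenberg pair.

It remains to show that $K=\langle U_1,\ldots,U_4\rangle$ equals $\Gamma$.
Write $E_{ab}(z)=\mathrm{Id}+ze_{ab}$, and recall that
\begin{equation}
[E_{ab}(z),E_{bc}(z')]=E_{ac}(zz'),\qquad\mbox{for distinct }a,b,c.
\label{eq:steinberg}
\end{equation}
The group $K$ contains $E_{ab}(1)$ for each of the arcs $a\to b$ in
$$
0\to i\to\infty\to j\to0,\qquad i\in B'.
$$
These arcs form a strongly connected directed graph on the index set.
Applying~\eqref{eq:steinberg} along simple paths shows that
$E_{ab}(1)\in K$ for all $a\neq b$, and hence that
$\SL_d(\F_p)\subseteq K$. Conjugating $E_{0\infty}(\pm\tau)\in U_1$ by
signed permutation matrices of determinant one gives $E_{ab}(\tau)\in K$
for all $a\neq b$. Finally, the set of $z$ such that $E_{ab}(z)\in K$ for
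all $a\neq b$ is closed under addition and, by~\eqref{eq:steinberg}, under
multiplication. It contains $1$ and $\tau$, so it is all of $\F$. The
elementary matrices generate $\SL_d(\F)$, and therefore $K=\Gamma$.
\end{proof}

\noindent
{\bf The coordinates. }
Let $s=\lceil k/\ell\rceil$, and split $B$ into a set $B_1$ of size $\ell$
and a set $B_2$ of size $2\ell$. Since
$s\leq k\leq2^\ell\leq\binom{2\ell}{\ell}$, we can choose distinct subsets
$J_1,\ldots,J_s$ of $B_2$, each of size $\ell$. Let $\cS$ consist of any
$k$ of the $\ell s$ sets
$$
\{i\}\cup J_u,\qquad i\in B_1,\quad1\leq u\leq s.
$$
This family has the following property: for every $\cF\subseteq\cS$ with
$|\cF|\geq2$, there is a $j\in B$ such that
\begin{equation}
1\leq|\{S\in\cF:j\in S\}|\leq\min\{s,\ |\cF|-1\}.
\label{eq:split}
\end{equation}
Indeed, if the members of $\cF$ use at least two different elements of
$B_1$, take $j$ to be one of those elements. Otherwise $|\cF|\leq s$, and
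we take any $j$ that belongs to some but not all members of $\cF$.

Fix $S_0\in\cS$, and let $\Gamma$ act by left multiplication on the set of
cosets $\Omega=\Gamma/H_{S_0}$. All members of $\cS$ have the same size, so
for each $S\in\cS$ there is a signed permutation matrix $w_S\in\Gamma$ with
$H_S=w_SH_{S_0}w_S^{-1}$. The point $\omega_S=w_SH_{S_0}$ then has
stabiliser $H_S$. These $k$ points are distinct, because the groups $H_S$
are distinct. Put $n=|\Omega|$, label $\Omega$ by $1,\ldots,n$ so that the
points $\omega_S$ come first, and let $G$ be the image of $\Gamma$ in
$\Sym(n)$.

By~\eqref{eq:Hsize}, we have $|G|\leq|\Gamma|\leq p^{d^2}n$. Moreover,
$$
|\Gamma|=p^{r(d^2-1)}\prod_{i=2}^d(1-p^{-ri}),
$$
and the product lies between $1/2$ and $1$. As $r\geq3$ and $d\geq5$, it
follows that
$$
p^{rd^2/2}\leq p^{r(d^2-1)-d^2-1}\leq n\leq p^{rd^2}.
$$
So $G$ has the degree and order stated in Theorem~\ref{thm:upper}. We now
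estimate the relative entropy for a single permuted string.

\begin{lemma}
\label{lem:info}
Let $x\in A^\Omega$ have type $Q$, let $g$ be uniformly distributed on
$\Gamma$, and put $Y_S=x_{g\omega_S}$. For nonempty $\cF\subseteq\cS$, let
$P_\cF$ be the law of $Y_\cF=(Y_S)_{S\in\cF}$. Then
$$
D(P_\cF\|Q^{|\cF|})\leq(|\cF|-1)\,\frac{6m^s}{p}.
$$
\end{lemma}

\begin{proof}
We use induction on $|\cF|$. By transitivity, each $g\omega_S$ is uniform
on $\Omega$, so each $Y_S$ has law $Q$. This settles the case $|\cF|=1$.

For $|\cF|\geq2$, choose $j$ as in~\eqref{eq:split}, and let
$\cF_1=\{S\in\cF:j\in S\}$ and $\cF_0=\cF\setminus\cF_1$. Both families are
nonempty, and the chain rule gives
\begin{equation}
D(P_\cF\|Q^{|\cF|})
=D(P_{\cF_1}\|Q^{|\cF_1|})+D(P_{\cF_0}\|Q^{|\cF_0|})
+I(Y_{\cF_1};Y_{\cF_0}).
\label{eq:chain}
\end{equation}
It suffices to bound the last term by $6m^s/p$.

Take $U_1,\ldots,U_4$ from Lemma~\ref{lem:four}. As a function of $g$, the
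variable $Y_S$ is invariant under right multiplication by $H_S$. Hence
$Y_{\cF_0}$ is a function of the coset $gU_4$, and $Y_{\cF_1}$ is invariant
under $U_1$, $U_2$ and $U_3$. For each value $y$ of $Y_{\cF_1}$ that has
probability $\pi_y>0$, let $f_y$ be the indicator function of
$\{Y_{\cF_1}=y\}$, and let
$$
\phi_y=\Pi_{U_4}f_y=\Pp(Y_{\cF_1}=y\,|\,gU_4).
$$
Then $\E\phi_y=\pi_y$, and Lemma~\ref{lem:gap} gives
$\Var(\phi_y)\leq6\pi_y/p$. By data processing and the inequality
$\log z\leq z-1$,
$$
I(Y_{\cF_1};Y_{\cF_0})\leq I(Y_{\cF_1};gU_4)
=\sum_y\E\Big[\phi_y\log\frac{\phi_y}{\pi_y}\Big]
\leq\sum_y\frac{\Var(\phi_y)}{\pi_y}\leq\frac{6m^s}{p},
$$
where the last step uses $|\cF_1|\leq s$. Substituting
in~\eqref{eq:chain} completes the induction.
\end{proof}

Now let $X_1^n$ be $G$-invariant, and let $g$ be uniform on $\Gamma$ and
independent of $X_1^n$. Then $(X_{g(1)},\ldots,X_{g(k)})$ has law $P_k$.
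Writing $P^x$ for the law of $(x_{g(1)},\ldots,x_{g(k)})$, we have
$$
P_k=\sum_x\Pp(X_1^n=x)\,P^x,\qquad
M_{\mu,k}=\sum_x\Pp(X_1^n=x)\,(\hat P_x)^k.
$$
The joint convexity of relative entropy and Lemma~\ref{lem:info} with
$\cF=\cS$ give $D(P_k\|M_{\mu,k})\leq6km^s/p$. This proves
Theorem~\ref{thm:upper}.

\subsection{Proof of the lower bounds}

In parts (a) and (c) of Theorem~\ref{thm:lower} we may take $m=2$ and
$A=\{-1,+1\}$. We begin with two simple observations.

\begin{lemma}
\label{lem:orbit}
If $\epsilon_2(G,k)<\log2$, then $1,\ldots,k$ lie in a single orbit $O$ of
$G$, and $|O|>n/2$.
\end{lemma}

\begin{proof}
Let $O$ be the orbit of some $i\leq k$. The deterministic string equal to
$+1$ on $O$ and to $-1$ elsewhere is $G$-invariant. The event that
coordinate $i$ equals $+1$ has probability $1$ under $P_k$, and $|O|/n$
under $M_{\mu,k}$. By data processing, $\log(n/|O|)<\log2$. There is at
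most one orbit of size greater than $n/2$.
\end{proof}

\begin{lemma}
\label{lem:types}
For any law of $X_1^n$,
$$
D(P_k\|M_{\mu,k})\geq k\,\E\big[H(\hat P_{X_1^k})\big]-H(P_k).
$$
\end{lemma}

\begin{proof}
For all $Q$ and all $y\in A^k$, we have
$Q^k(y)=e^{-k[H(\hat P_y)+D(\hat P_y\|Q)]}\leq e^{-kH(\hat P_y)}$. So
$-\log M_{\mu,k}(y)\geq kH(\hat P_y)$, and the result follows on averaging
over $y\sim P_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $h=|G|/n$. We may assume that $\epsilon_2(G,k)<\log2$, and take $O$
from Lemma~\ref{lem:orbit}. The graph on $O$ with edges $\{g(1),g(2)\}$,
$g\in G$, is regular, of degree $\Delta$ with
$1\leq\Delta\leq2|G|/|O|\leq4h$. Let $Z_1,\ldots,Z_n$ be independent
standard Gaussians, and define
$$
W_v=\frac1{\sqrt2}\Big(Z_v+\frac1{\sqrt\Delta}\sum_{u\sim v}Z_u\Big)
\quad\mbox{for }v\in O,\qquad W_v=Z_v\quad\mbox{for }v\notin O.
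$$
The signs $X_v$ of the $W_v$ form a $G$-invariant vector. Each $W_v$ has
variance one, and the correlations $\rho_{uv}=\E[W_uW_v]$ satisfy
$$
\rho_{uv}\geq0,\qquad\rho_{12}\geq\Delta^{-1/2},\qquad
\sum_{u,v}\rho_{uv}=\frac{(1+\sqrt\Delta)^2}{2}|O|+n-|O|\leq2\Delta n.
$$
Also, $\E[X_uX_v]=\frac2\pi\arcsin\rho_{uv}$ lies between
$\frac2\pi\rho_{uv}$ and $\rho_{uv}$. Therefore the product of the first
two coordinates has mean at least $1/(\pi\sqrt h)$ under $P_k$. Under
$M_{\mu,k}$ its mean is
$$
\E\Big[\Big(\frac1n\sum_vX_v\Big)^2\Big]\leq\frac{2\Delta}n
\leq\frac{8h}n\leq\frac1{16\sqrt h},
$$
because $h\leq n^{2/3}/26$ implies $h^{3/2}\leq n/128$. Since
$1/\pi-1/16>1/4$, we get $\|P_k-M_{\mu,k}\|_1\geq1/(4\sqrt h)$. Pinsker's
inequality, $D(P\|P')\geq\frac12\|P-P'\|_1^2$, now gives
$D(P_k\|M_{\mu,k})\geq1/(32h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For $x\in A^n$ and $g$ uniform on $G$, the vector with coordinates
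$X_i=x_{g(i)}$ is $G$-invariant, and $H(P_k)\leq\log|G|$. If $x$ is itself
chosen uniformly at random, then $x_{g(1)},\ldots,x_{g(k)}$ are independent
and uniform on $A$. Bounding relative entropy by $\chi^2$-divergence, their
type $\hat P$ satisfies
$$
\log m-\E[H(\hat P)]\leq m\sum_{b\in A}\Var(\hat P(b))=\frac{m-1}k.
$$
So some fixed $x$ has $k\,\E[H(\hat P_{X_1^k})]\geq k\log m-(m-1)$, and
Lemma~\ref{lem:types} gives the result.
\end{proof}

For part (c) we use Mar\'oti's theorem~\cite[Theorem~1.1]{maroti}. It
implies that a primitive permutation group $G'$ of degree $n'\geq2$
satisfies one of the following:
\begin{enumerate}
\item[(M1)] $\log_2|G'|\leq(1+\log_2n')\log_2n'$;
\item[(M2)] $G'$ is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$
in its 4-transitive action;
\item[(M3)] for some $a,j,t$, we have
$\Alt(a)^t\leq G'\leq\Sym(a)\wr\Sym(t)$, acting in the product action on
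the $n'=\binom aj^t$ ordered $t$-tuples of $j$-element subsets of
$\{1,\ldots,a\}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Write $\lambda=\log_2n$, and take $O$ from Lemma~\ref{lem:orbit}. Among the
$G$-invariant partitions of $O$ into at least two blocks, choose one with
the fewest blocks. The blocks have equal size, and $G$ induces on them a
primitive group $G'$ of degree $n'\leq n$.

First, the points $1,\ldots,k$ lie in different blocks. To see this, assign
independent fair signs to the blocks and to the points outside $O$. This
defines a $G$-invariant vector. No sign is shared by more than $n/2$
coordinates, so $\E[(\frac1n\sum_vX_v)^2]\leq1/2$, and under $M_{\mu,k}$
two given coordinates agree with probability at most $3/4$. If two of the
points $1,\ldots,k$ were in the same block, they would always agree under
$P_k$, giving $\epsilon_2(G,k)\geq\log(4/3)>1/4$.

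Next, repeat the proof of part~(b), with $x$ uniform among the binary
strings that are constant on each block and equal to $+1$ outside $O$. By
the previous paragraph, $x_{g(1)},\ldots,x_{g(k)}$ are again independent
and uniform, while for each fixed $x$ we now have $H(P_k)\leq\log|G'|$.
This gives $1/4\geq k\log2-1-\log|G'|$, so that
$$
\log_2|G'|>k-2\geq\lambda^2+4\lambda+2.
$$
This rules out (M1). It also rules out (M2), since in that case
$|G'|<2^{28}$, while $n\geq11$ forces $k\geq30$. So (M3) holds, and
$t\leq\lambda$ because $2^t\leq n'\leq n$.

By (M3), the blocks can be identified with distinct subsets of a set of
size $at$, in such a way that $G'$ acts by permutations of that set. Give
its $at$ elements independent fair signs. For $v\in O$, let $X_v$ be the
product of the signs in the subset that corresponds to the block of $v$,
and let $X_v=+1$ outside $O$. This vector is $G$-invariant, it has
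$H(P_k)\leq at\log2$, and $\Pp(X_u\neq X_v)=1/2$ for $u<v\leq k$. Let $\xi$
be the proportion of $+1$'s in $X_1^k$. Then $k^2\xi(1-\xi)$ is the number
of pairs that disagree, so $\E[\xi(1-\xi)]=(k-1)/(4k)$. The binary entropy
of $\xi$ is at least $(4\log2)\xi(1-\xi)$, and so Lemma~\ref{lem:types}
yields
$$
\tfrac14\geq(k-1-at)\log2.
$$
As $at$ is an integer, $at\geq k-1$, and hence $a\geq(k-1)/\lambda>5$.

The group $\Alt(a)^t$ is normal in $G'$, which is a quotient of $G$. So the
simple group $\Alt(a)$ is a composition factor of $G$, and
$$
|G|\geq\Big(\frac{a!}2\Big)^t\geq\Big(\frac ae\Big)^{at}
\geq\Big(\frac{k-1}{e\lambda}\Big)^{k-1},
$$
as claimed.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), let $p\to\infty$ in Theorem~\ref{thm:upper}, choosing $r$ for each
$p$ so large that $w(n)\geq p^{d^2}$. The converse is
Theorem~\ref{thm:lower}(a).

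For (ii), fix $r\geq\max\{3,2/\gamma\}$ and let $k\to\infty$. With
$s=\lceil k/\ell\rceil$, choose a prime $p$ between $m^{2s}$ and $2m^{2s}$.
Theorem~\ref{thm:upper} gives $|G|\leq n^{1+\gamma}$ and
$\epsilon_m(G,k)\leq6km^{-s}\to0$. Moreover,
$\log n=\Theta(d^2s)=\Theta(k\log k)$, with constants depending only on $m$
and $r$, so $k=\Theta(\log n/\log\log n)$. The converse is
Theorem~\ref{thm:lower}(b).
\end{proof}

Finally, we record the simple upper bound for large $k$ that was used in
the third comment after Corollary~\ref{cor}.

\begin{proposition}
\label{prop:wreath}
If $a$ divides $n$ and $2k\leq a$, then there is a group $G$ of degree $n$
with $|G|\leq n^a$ and $\epsilon_m(G,k)\leq2mk/a$.
\end{proposition}

\begin{proof}
Divide the coordinates into $a$ blocks of size $n/a$, with $1,\ldots,k$ in
different blocks. Let $G$ be the wreath product that permutes the blocks
and shifts each of them cyclically, so that $|G|=a!\,(n/a)^a\leq n^a$. By
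convexity, it suffices to treat a fixed string of type $Q$ permuted by a
uniform element of $G$.

In that case $X_1^k$ is obtained by picking one letter uniformly and
independently from each block, and then drawing $k$ of these $a$ letters
without replacement. Let $Q'$ be the type of the $a$ letters, and let $P'$
be the conditional law of $X_1^k$ given $Q'$. All one-dimensional marginals
of $P'$ equal $Q'$, so
$$
D(P_k\|Q^k)\leq\E\,D(P'\|Q^k)=\E\,D(P'\|(Q')^k)+k\,\E\,D(Q'\|Q).
$$
The first term is at most $(m-1)k/(2a)$, by~\eqref{eq:stam} with $a$ in
place of $n$. For the second, each $Q'(b)$ has mean $Q(b)$ and variance at
most $Q(b)(1-Q(b))/a$. Bounding relative entropy by $\chi^2$-divergence
gives $\E\,D(Q'\|Q)\leq(m-1)/a$, and the result follows.
\end{proof}

\end{document}
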